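# CAN TIE-BREAKING SAVE THE LEAST ENTERED RULE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zadeh's least entered rule leaves a choice whenever several improving columns have been entered equally often. The published superpolynomial examples settle these ties in a specially designed way, and a different choice solves the same examples in linearly many pivots.

For every $n\ge2$ we construct a bounded, primal nondegenerate linear program with $O(n)$ rows and columns, together with a starting basis, on which the rule makes at least $2^n$ pivots however ties are broken. All coefficients are 0 or 1, and every right hand side is 1.

The programs contain repeated columns, and the constant in $O(n)$ is very large.

## Introduction

Klee and Minty [9] showed in 1972 that the standard pivot rule can take exponentially many steps, and Jeroslow [8] did the same for the maximum increase rule. In 1980, Zadeh [12] showed that large numbers are not the cause. He proved that a rational linear program can be rewritten, at polynomial cost, with coefficients $0,\pm1,2$. He also gave small-coefficient versions of both examples, with about $2^m$ pivots on the order of $m^2$ variables. As a remedy he proposed the *least entered rule*: among the improving columns, choose one with the fewest previous entries into the basis.

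In 2011, Friedmann [7] gave a superpolynomial lower bound for this rule; see also the corrections of Disser and Hopp [5]. Thomas [11] obtained an exponential bound on abstract cubes, and Disser, Friedmann and Hopp [4] obtained one for linear programs. Each of these results fixes a tie-breaking rule. As noted in [4], this cannot be avoided for programs arising from Markov decision processes, since on those some tie-breaking always finishes in linearly many steps. It therefore remained possible that the least entered rule, supplemented by a good way of breaking ties, is polynomial.

We exclude this possibility, using smaller coefficients than Zadeh's and only linearly many variables. A *run* is any pivot sequence permitted by the least entered rule, begun with all entry counts zero and continued to optimality.

**Theorem 1.** For every $n\ge2$ there are a linear program

$$\text{maximize } c^Tx\quad\text{subject to } Ax=\mathbf 1,\ x\ge0,$$

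and a feasible basis with the following properties. The matrix $A$ has $O(n)$ rows and columns, and all entries of $A$ and $c$ are 0 or 1. The feasible region is bounded and every feasible basis is nondegenerate. Every run from the given basis makes at least $2^n$ pivots.

Ties may thus be broken with full knowledge of the optimum and unlimited computation. A program with $N$ columns has at most $2^N$ bases, so the exponent has the best possible order.

Two difficulties arise. First, an improving path to the optimum that enters no column twice is a run, so a bad example can have no such path. We use a polytope of Santos [10] to force a second entry, and use that entry to give chosen columns priority over others. Second, whenever the largest count increases, all improving columns are tied. The example must survive these recurring free choices. For this we build a "timer," a polytope of fixed size which, once the priorities are in force, cannot be crossed without entering some column many times. Timers hold back the digits of a binary counter, and the rule itself forces each timer to be reset before it expires.

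Several ingredients are borrowed. The use of two gadgets per digit, so that the idle one can catch up on its counts, comes from [7] and [4]. The colouring behind the timer is the disjoint covering device of Eisenbrand, Hähnle, Razborov and Rothvoß [6]. The blocks are joined by a variant of the deformed product [2, 9, 12]. The coefficients are reduced by binary expansion, as in [12] and [3].

## Fast and Slow Constraints

Until the last section we maximize over polytopes $\{x:a_fx\le b_f\}$ that are *simple*, meaning that the constraints tight at each vertex are linearly independent. At a vertex the objective is uniquely $\sum y_fa_f$, with multiplier $y_f=0$ when $f$ is not tight. A constraint is *improving* if $y_f<0$. To *enter* it is to enter its slack, that is, to follow the edge on which the other tight constraints stay tight. Its *count* is the number of times it has been entered.

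Some constraints will be declared *fast*. The slack of a fast constraint is replaced by a sum of $W$ nonnegative variables with identical columns, where $W\ge3$ is a constant chosen last. The *key* of a fast constraint is $\lfloor\text{count}/W\rfloor$. The key of any other constraint is its count.

**Assertion 1.** A run on the program with repeated columns traces an edge path of the polytope, and each step enters an improving constraint of least key.

*Proof.* A basis contains at most one copy of a slack. If one copy is basic, the others have relative cost zero and are not improving. Otherwise all copies have the relative cost of the original slack. The rule chooses a least entered copy, so the counts of the copies differ by at most one, and the smallest of them is the key. ∎

Certain constraints with a single slack will be called *slow*. A vertex is *settled* if no fast constraint is improving. When all fast keys are below all slow keys, slow constraints are entered only at settled vertices.

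## A Game with Tokens

Let $S$ be the disjoint union of sets $S_1,S_2$ of size $2d$ and an ordered set $S_3$ of size $d$.

**Assertion 2.** For some $d$, the subsets of $S_1\cup S_2$ can be coloured with $0,\dots,35$ so that the following holds. For every subset $J$ with $|J|<d$, every $i\in\{1,2\}$ and every colour, some $j\in S_i\setminus J$ gives $J+j$ that colour.

*Proof.* Colour independently and uniformly at random. Each requirement fails with probability at most $(35/36)^d$. It involves at most $2d$ sets, each of which occurs in at most $36d$ requirements. The Lovász local lemma [1] says that events of probability at most $p$, each mutually independent of all but $\Delta$ others, can all be avoided if $ep(\Delta+1)\le1$. Here $\Delta\le72d^2$, so any large $d$ will do. ∎

Fix such a $d$ and colouring. A *position* is a $d$-subset $N$ of $S$ that meets $S_3$ in an initial segment. Put $I(N)=N\setminus S_3$, and give $N$ the colour of $I(N)$. In a *move*, an opponent chooses $j\in I(N)$, and we replace it by an element $j^N\notin N$, fixed in advance as follows.

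- If the colour is below 35, then $j^N$ lies in the same $S_i$ as $j$ and raises the colour by one.
- If the colour is 35 and $j\in S_1$, then $j^N$ lies in $S_2$ and makes the colour 0.
- If the colour is 35 and $j\in S_2$, then $j^N$ is the first unused element of $S_3$.

The game starts at a position $N_0\subset S_1$ of colour 0. Each loss of a token from $S_1$ is preceded by its own 35 colour increases. Hence $I(N)\neq\emptyset$ after any sequence of fewer than $36d$ moves.

List the positions by decreasing $|N\cap S_1|$, then by decreasing $|N\cap S_2|$, then by increasing colour, and otherwise arbitrarily. The *rank* $r(N)\in\{1,\dots,R\}$ is the place of $N$ in this list. Every move raises the rank. Moreover,

$$r(N')<r(N)\quad\text{implies}\quad I(N')\not\subset N. \tag{1}$$

Indeed, if $I(N')\subset N\ne N'$, then $I(N)$ properly contains $I(N')$, and so $N$ is listed first.

## Timers and Latches

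We now turn the game into a polytope. A *timer* has coordinates $\xi_j$ ($j\in S$), $s$ and $u$. Put $Y=4(R+1)$, $Y_N=Y^{R+1-r(N)}$ and $\eta=1/(24d)$. For each position $N$ and each $i\notin N$ define

$$h_N=r(N)+Y_N\sum_{j\in I(N)}\xi_j-\eta\sum_{j\in N\cap S_3}\xi_j,\qquad 
\varphi_{N,i}=\xi_i-1+2Y_N\sum_{j\in I(N),\ j^N=i}\xi_j .$$

The fast constraints of a timer are

$$-2\le\xi_j\le2,\qquad -1\le s\le1,\qquad u\ge-U, \tag{2}$$

$$u\le h_N+\eta\varphi_{N,i}\ \ (i\notin N),\qquad u\le h_N-\eta\sum_{i\notin N}\varphi_{N,i}\qquad\text{for all positions }N, \tag{3}$$

$$u\le Y^{R+1}\sum_{j\in J}\xi_j\qquad(J\subset S,\ |J|=d+1), \tag{4}$$

$$u\le R+1+Y'\xi_j\qquad(j\in S). \tag{5}$$

Choose the integer $Y'$ so large that, for $\xi\in[-2,2]^S$ with some $\xi_j\le-1/2$, (5) forces a slack of at least 1 in all of (3) and (4). Then choose the integer $U$ so that all right hand sides in (3)–(5) exceed $1-U$ on $[-2,2]^S$.

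A *latch* consists of three timers and a *height* $z$, subject to the fast constraints $0\le z\le H$, where $H\ge4$. Each timer also has the slow constraints

$$s+z\ge0,\qquad \xi_j+s+z\ge0\quad(j\in S). \tag{6}$$

The first of these is the timer's *anchor*, and has index 0. An objective on a latch is $gz$ plus a linear function on each timer. We call $g$ the *gain* and the three functions the *controls*.

Three kinds of faces will be used.

*The cap.* A vertex is *high* if the cap $z\le H$ is tight, and *low* otherwise. Low vertices have $z\le3$, and no slow constraint is tight at a high vertex. The combinatorial type therefore does not depend on $H$. An edge between a low and a high vertex changes only $z$. Thus a latch can *rise* only with positive gain, and *fall* only with negative gain. The multiplier of the cap is $g$ at a high vertex and 0 at a low one.

*A tight anchor.* On this face the timer's other slow constraints read $\xi_j\ge0$. The face is a Cartesian product, one factor of which is a fixed polytope $T$ in that timer's coordinates $(\xi,u)$.

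*The face $z=0$.* This is the product of the three timers. In each, the *floor* $u=-U$ is the combinatorial cube $0\le s\le1$, $-s\le\xi_j\le2$. We name a floor vertex by its set $X\subset S\cup\{0\}$ of tight slow constraints, and put $X_0=N_0\cup\{0\}$. If the control has a negative coefficient of $u$ and no fast constraint is improving, the timer is on the floor, since otherwise $u$ alone could be decreased.

Let
$$F_X=\sum_{j\in S}\pm\xi_j\pm(5d+1)s,$$
with minus signs for the indices in $X$, where $s$ has index 0. Write $F=F_\emptyset$, so that $-F=F_{S\cup\{0\}}$. A control *aims at* $X$ if its coefficient of $u$ is negative and it orients all floor edges as $F_X$ does. At a floor vertex $X'$, the improving constraints of the timer are then the slow constraints indexed by $X'\setminus X$ and the upper bounds indexed by $X\setminus X'$.

The next assertion places the moves of the game on edges of $T$. Let $v_N$ be the point with $u=r(N)$, $\xi_j=0$ on $N$, and $\xi_j=1$ off $N$.

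**Assertion 3.** The point $v_N$ is a nondegenerate vertex of $T$. For the objective $u$, the multipliers of its tight constraints are negative for $\xi_j\ge0$, $j\in I(N)$, and positive otherwise. Entering such a $j$ leads to a nondegenerate vertex at which the zero set of $\xi$ is $N-j+j^N$.

*Proof.* The $4d+1$ constraints (3) belonging to $N$ are all tight exactly when $u=h_N$ and every $\varphi_{N,i}=0$. Together with $\xi_j=0$ on $N$, they determine $v_N$. Their average is $u\le h_N$, which gives the signs of the multipliers.

On entering $j$ we have $\xi_j=t$, $\xi_{j^N}=1-2Y_Nt$ and $u=r(N)+Y_Nt$, with the other coordinates fixed. The coordinate $\xi_{j^N}$ vanishes at $t=1/(2Y_N)$, where $u=r(N)+1/2$. It remains to check that all other constraints are strict at $v_N$ and at this endpoint.

This is clear for (2) and (5). For $\xi\in[0,2]^S$, each right hand side in (3) belonging to a position $N'$ is at least

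$$r(N')-\tfrac14+\tfrac12Y_{N'}\sum_{j\in I(N')}\xi_j. \tag{7}$$

This suffices if $r(N')>r(N)$. At both points the zero set of $\xi$ is a position of rank at least $r(N)$, and every nonzero $\xi_j$ is at least $1/(2Y_N)$. So if $r(N')<r(N)$, then (1) shows that (7) is at least $Y/4=R+1$. Likewise every set $J$ in (4) contains a nonzero coordinate, so its right hand side is at least $Y/2$. ∎

We now make the latch simple by a small generic rational perturbation of the right hand sides of (2)–(6). Everything we use concerns the normals, nondegenerate vertices and edges, or inequalities with a fixed margin. It therefore survives the perturbation, which we suppress in the notation.

Call a control *running* if it is a positive multiple of a function sufficiently close to $u+s$, and its coefficient of $\xi_j$ is negative for $j\in N_0$ and positive for $j\notin N_0$. The required closeness depends only on the latch.

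**Assertion 4.** Suppose a timer has a tight anchor and the $(\xi,u)$ coordinates of $X_0$. Consider improving pivots under controls that may vary but are always running. Suppose its slow constraints are entered only when $z=0$ and no fast constraint is improving. Then the anchor is not among the first $36d$ slow constraints entered in this timer.

*Proof.* While the anchor is tight we follow the path in $T$. Initially the only improving constraint of $T$ is the floor, which is fast. By (7) and the form of (4) and (5), entering it leads to $u>1/2$. Improving edges of $T$ never decrease $u$, since $T$ has finitely many edges and the objective on it is close to a multiple of $u$. From then on, (4) allows at most $d$ of the constraints $\xi_j\ge0$ to be tight.

Consequently fast pivots do not change the zero set $N$ of $\xi$. At the next slow pivot the timer maximizes its control on the face of $T$ defined by $N$, so it is at $v_N$. Along the edge that leaves the anchor, $s$ increases at unit rate and $\xi_j$ decreases at unit rate for $j\in N$. The slope of $u+s$ is
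$$1-Y_N|I(N)|+\eta|N\cap S_3|,$$
which is negative if $I(N)\ne\emptyset$. By Assertion 3 the slow pivot is then a move of the game. This argument applies to each of the first $36d$ slow pivots. ∎

We also need a way to push a latch back to $z=0$.

**Assertion 5.** At every point of a latch with $z>0$ there is a feasible direction that decreases $z$ at unit rate and keeps all tight slow constraints tight. In each timer it increases at unit rate either $s$, or those $\xi_j$ whose slow constraints are tight. It changes nothing else.

*Proof.* If $s<1$, increase $s$. If $s=1$, the anchor is not tight, and a tight slow constraint $j$ has $\xi_j<-1/2$. If there is such a $j$, then (3) and (4) are strict by the choice of $Y'$. Increasing these $\xi_j$ preserves (2) and (5). ∎

## Construction of $Q^n$

The polytope $Q^n$ is assembled from $O(n)$ blocks of fixed size. Each block has *signals*, which are linear functions of its multipliers. We prescribe the objective of each block in terms of the signals, and then show that a single linear program realizes the prescription.

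*Latches.* There are three counters $\mu\in\mathbb Z_3$. Each has two latches $\ell=(\mu,i,\pm)$ at each level $i=1,\dots,n$. The signal $o_\ell$ is the multiplier of the cap. Put
$$\beta_{\mu,i}=o_{\mu,i,+}+o_{\mu,i,-},\qquad \beta_{\mu,n+1}=0,\qquad\beta_\mu=\beta_{\mu,1}.$$

*Gates.* Each latch $\ell$ has a gate $0\le t_\ell\le1$, with both constraints fast. The gate is *on* at its upper bound and *off* at its lower bound. Its signal $\lambda_\ell$ is the multiplier of the upper bound.

*The clock.* This is the polygon
$$0\le p\le32,\qquad q\ge-1,\qquad q\le(33-2j)p+j(j-1)\quad(j=1,\dots,32).$$
The constraints $j=2,\dots,31$ are slow and the rest are fast. The objective will always be a multiple $\pi p$ of $p$, so the clock stays on its upper chain, whose vertices have $p=0,1,\dots,32$. A *sweep* from one end to the other enters each slow constraint once, at 30 consecutive interior vertices.

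The signal $\theta$ is the sum of the multipliers of the two bounds on $p$, and $\gamma=\sum_{j=1}^{32}(-1)^{j+1}y_j$. At the interior vertex $p=j$ we have $y_j=-\pi/2$ and $y_{j+1}=\pi/2$, so $\theta=0$ and $\gamma=(-1)^j\pi$. At both ends $\gamma=0$. On the left $\theta=-\pi$, and on the right $\theta=\pi$.

*Starters.* Santos [10, Theorem 1.8] proved that there are polytopes whose diameter exceeds their number of facets. Such a polytope may be taken simple [10, Corollary 2.3], and hence rational. Fix one, with vertices $v^-,v^+$ whose distance exceeds the number of facets. Every path from $v^-$ to $v^+$ enters some constraint twice. Choose rational linear functions $\psi^-,\psi^+$ uniquely maximized at $v^-,v^+$, respectively.

We use two copies $G_1,G_2$. Their constraints have single slacks and are called neither fast nor slow. The signal of $G_i$ is $\omega_i=\sum_fy_f(a_fv^+-b_f)$. It equals the value of the current objective of $G_i$ at $v^+$ minus its value at the current vertex.

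*Objectives.* Let $K$ be a sufficiently large integer constant, and put $M=Kn$, $\Lambda=M^2$ and $\alpha_i=1+(i-1)/n$. In estimates of objectives, $O(\cdot)$ hides constants independent of $n$ and $K$. The gains are

$$g_{\mu,i,+}=\beta_{\mu,i+1}-1/n,\qquad g_{\mu,i,-}=\alpha_i-2\beta_{\mu,i+1}. \tag{8}$$

The clock has $\pi=3-2(\beta_0+\beta_1+\beta_2)$. The gate of $\ell=(\mu,i,\pm)$ has objective $\rho_\ell t_\ell$, where

$$\rho_\ell=g_\ell-2o_\ell-3\delta_{\mu,i}+K(\theta-1), \tag{9}$$

$$\delta_{\mu,1}=\beta_{\mu-1},\qquad \delta_{\mu,i}=1-\beta_{\mu-1}+\sum_{j<i}(\alpha_j-\beta_{\mu,j})\quad(i\ge2).$$

Timer $k\in\mathbb Z_3$ of latch $\ell$ has the control

$$M^{-2}(\gamma F-u)+M^{-1}(2-\beta_k-\beta_{k+1})F_{X_0}+K(1-\beta_k)(u+s)+K^2\lambda_\ell(F-u). \tag{10}$$

The objective of $G_1$ is $\psi^+$, and that of $G_2$ is $\psi^++K\omega_1\psi^-$.

Finally, the starters override the other objectives at the beginning of a run. Let
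$$E_X=-\Lambda p-\Lambda^2\sum_\ell t_\ell+\sum_\ell\Big(\Lambda^2\sum_k(F_X-u)_{\ell,k}-\Lambda^3z_\ell\Big),$$
where the subscripts indicate the timer. Obtain $E'$ from $E_{X_0}$ by replacing the bracket of the latch $\ell^*=(1,1,-)$ with $\Lambda^2\sum_k(F-u)_{\ell^*,k}$. We add $\Lambda\omega_1E_\emptyset+\omega_2E'$ to the objectives above.

**Assertion 6.** There is a linear program on a simple polytope $Q^n$, combinatorially the product of the blocks, with the following properties.

(a) At each vertex, the multipliers in each block are those of its prescribed objective.

(b) After denominators are cleared, all data have $O(n)$ binary digits. Apart from the objective and $O(1)$ constraints, the coefficients of the variables are bounded independently of $n$.

*Proof.* The objective prescribed for a block $B$ has the form $c_B(x_B)+\sum_fy_f\,d_{f,B}(x_B)$, with linear functions $c_B$ and $d_{f,B}$. Maximize $\sum_Bc_B$, and add $\sum_Bd_{f,B}(x_B)$ to the right hand side of each constraint $f$. The multiplier equations in the coordinates of $B$ become
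$$\sum_{f\in B}y_fa_f=c_B+\sum_fy_fd_{f,B},$$
as required in (a).

To preserve the product structure we enlarge the constant right hand sides, which does not affect multipliers. (The coefficients defining $\omega_i$ are left as they are.) Choose a vertex of every block, and solve its tight equations in the following order.

1. The timer coordinates and the heights of low latches come first. No latch constraint except the cap has been changed, so these are determined and bounded.
2. The terms added to the gates involve only timer coordinates. Multiply their constant right hand sides by a large integer.
3. The terms added to the clock involve only timer and gate coordinates. Scale it likewise, by a factor polynomial in $n$.
4. A cap at level $i$ receives $z_{\mu,i-1,+}-2z_{\mu,i-1,-}$ if $i>1$, and terms from steps 1–3 of polynomial size. Take its constant to be $16^iH_0$, with $H_0$ a large enough integer polynomial in $n$. By induction on $i$, its right hand side lies between $16^iH_0/2$ and $2\cdot16^iH_0$.
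5. Scale $G_2$, and then $G_1$, by factors $2^{O(n)}$. Each receives only terms already determined.

Each gate, the clock and each starter thus sees a small relative perturbation of its right hand side, and each cap exceeds 4. The solution is unique and satisfies all other constraints strictly, so it is a nondegenerate vertex. Replacing the vertex of one block by a neighbour gives the other end of the corresponding edge. These vertices are therefore closed under following edges. By connectivity they are all the vertices, and there is no unbounded edge.

Coefficients depending on $n$ occur only in the objective and in the constraints of the clock, the starters and the six caps at level 1. This gives (b). ∎

## The Opening

At the starting vertex, both starters are at $v^-$, the clock is at the right end of its upper chain, and all gates are off. Every latch has $z=0$, and every timer is at the floor vertex $S\cup\{0\}$.

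**Assertion 7.** Every run reaches a first vertex $x^0$ with both starters at $v^+$. At $x^0$ the clock is at its left end, all gates are off, and $\ell^*$ is high. Every other latch has $z=0$ and its timers at $X_0$. Every slow count is 1 and every fast count is at most 2. From $x^0$ on, the starters do not move and $\omega_1=\omega_2=0$.

*Proof.* Until $G_1$ reaches $v^+$, it has an improving constraint and $\omega_1$ lies between two positive constants. During this time $G_2$ stays at $v^-$ and $\omega_2=O(K)$, so $\omega_2E'$ is negligible, block by block, against $\Lambda\omega_1E_\emptyset$.

While latches are low and gates are off, $o_\ell=\lambda_\ell=0$ and $\theta,\gamma=O(\Lambda^2)$. The clock's objective is a negative multiple of $p$. The gates have negative coefficients of order $\Lambda^3$. The controls have order $\Lambda^3$ and aim at $\emptyset$. The heights have negative coefficients of order $\Lambda^4$. Hence the gates stay off and the heights stay zero.

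The only pivots available outside $G_1$ are therefore the steps of a leftward sweep and the entries of the timers' tight slow constraints. Each has key 0. Some pivot of $G_1$ has positive key, and all these pivots must precede it. Every slow count is now 1.

Once $G_1$ is at $v^+$, we have $\omega_1=0$, and $\omega_2$ lies between two positive constants until $G_2$ reaches $v^+$. The same estimates hold with one power of $\Lambda$ removed, except that $\ell^*$ has gain 1 and $o_{\ell^*}\in\{0,1\}$. The clock and the gates stay where they are. The only pivots available outside $G_2$ are the rise of $\ell^*$ and the floor pivots taking the timers of the other latches from $\emptyset$ to $X_0$. These are fast and have key 0, since $W\ge3$. They must all precede the first pivot of $G_2$ with positive key. ∎

## Fooling the Least Entered Rule

We first describe how the counters work. Counter $\mu$ *displays* the integer with binary digits $\epsilon_1,\dots,\epsilon_n$ (lowest first, and $\epsilon_{n+1}=0$) if its high latches are exactly these: at each level $i$ with $\epsilon_i=1$, the latch $+$ if $\epsilon_{i+1}=1$, and the latch $-$ if $\epsilon_{i+1}=0$. By (8) and downward induction, $\beta_{\mu,i}=\alpha_i\epsilon_i$. At each level the latch selected by $\epsilon_{i+1}$ has gain $\alpha_i$, and the other has gain at most $-1/n$.

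Call a latch *idle* if its gain is negative. A latch with positive gain is *armed* if it is low and *locked* if it is high.

Let $i$ be least with $\epsilon_i=0$, and let the armed latch at level $i$ rise. If $i>1$, the high latch at level $i-1$ now has gain in $[-2,-1]$, and its partner has gain $\alpha_{i-1}$. At a level $j<i-1$, the high latch has gain $\beta_{\mu,j+1}-1/n$ and its partner has gain $\alpha_j-2\beta_{\mu,j+1}$. By downward induction, $-3\le\beta_{\mu,j}\le0$ for all $j<i$, whichever of these high latches have since fallen.

Thus each latch is at once idle, armed or locked as it would be in the display of the next integer. That integer is displayed as soon as the high idle latches have fallen. Throughout,

$$-3\le\beta_{\mu,j}\le\alpha_j,\qquad |g_\ell|\le8,\qquad g_\ell\le-1/n\ \text{ for idle }\ell. \tag{11}$$

At $x^0$ the counters display $0,1,0$. Divide the rest of the run into *stages* $\tau=0,1,\dots$, each ending with a rise. We shall show that stage $\tau$ ends by incrementing counter $\tau\bmod3$. Under this schedule the values in stage $\tau$ are at most $1+(\tau+2)/3$, so there is no overflow for $\tau\le2^n$. Table 1 gives the lowest digits and the resulting modes of the timers.

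| $\tau\bmod6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\beta_0\beta_1\beta_2$ | 010 | 110 | 100 | 101 | 001 | 011 |
| sign of $\pi$ | + | − | + | − | + | − |
| timer 0 | running | pump | reset | reset | running | running |
| timer 1 | reset | reset | running | running | running | pump |
| timer 2 | running | running | running | pump | reset | reset |

*Table 1: The schedule. Until the idle latches have fallen, a digit just cleared to 0 stands for a number in $[-3,0]$.*

Under the schedule $|\gamma|\le|\pi|\le7$, and $|\pi|=1$ when the counters display their values.

By (9) and (11), every $\rho_\ell$ is negative when $\theta\le0$. Suppose instead that $\theta=1$ and the counters display their values for stage $\tau$. Each $\delta_{\mu,i}$ is then 0 or at least 1. So $\rho_\ell=\alpha_i$ if $\ell$ is armed and $\delta_{\mu,i}=0$, and $\rho_\ell<0$ otherwise. The first case means that $i$ is the lowest zero digit of counter $\mu$ and that $\beta_\mu=\beta_{\mu-1}$. By Table 1, this singles out the latch whose rise increments counter $\tau\bmod3$. We call it the *due* latch.

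**Assertion 8.** Consider a latch at a vertex where (11) and a column of Table 1 hold.

(a) If its gate is off, the control of a timer is running, aims at $X_0$, or equals $M^{-2}(\gamma F-u)$, according as its mode is running, reset or pump.

(b) If its gate is off, it is idle, and the vertex is settled, then $z=0$.

(c) If its gate is off, $z=0$, and each running timer has a tight anchor, then $z\ge0$ is not improving.

(d) Suppose it is armed and $\lambda_\ell\ge1$. For a set $Z$ of its slow constraints, let $v(Z)$ be the vertex with $z=0$, all timers on the floor, and tight slow set $Z$. If $Z\ne\emptyset$, then $v(Z)$ is the unique maximizer on the face where $Z$ is tight, and its improving constraints are exactly the members of $Z$. At $v(\emptyset)$ only $z\ge0$ is improving, and entering it is a rise.

*Proof.* Part (a) is read from (10).

For (b), the latch maximizes its objective on the face defined by its tight slow constraints. If $z>0$, the direction of Assertion 5 stays in this face and does not decrease any $u+s$. Its slope is at least $1/n-O(1/M)>0$, a contradiction.

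For (c), follow the edge leaving $z=0$, with $z$ increasing at unit rate. In a timer with a tight anchor, $s$ decreases at unit rate and $(\xi,u)$ is fixed. At least one timer is running, and the controls that are not running are $O(1/M)$. The slope is at most $8-K+O(1/M)<0$.

In (d), the last term of (10) dominates, so all three controls aim at $\emptyset$. If $Z\neq\emptyset$ is tight and $z>0$, the direction of Assertion 5 has slope at least $K^2-O(K)>0$. So every maximizer on this face has $z=0$, and the claim follows from the description of the floor. At $v(\emptyset)$, the edge leaving $z=0$ changes only $z$ and ends at the cap. ∎

Now fix any run, with vertices $x^0,x^1,\dots$ after the opening. We prove by induction that the following hold at every vertex of every stage $\tau<2^n$.

**(I)** Every fast key is smaller than every slow key.

**(II)** In every armed latch whose gate is off, some anchor is tight, and $z\ge0$ is tight and not improving.

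Fix a vertex $x^m$ in such a stage, and assume (I) and (II) at $x^0,\dots,x^{m-1}$. Assertions 9–11 concern the path up to $x^m$; for the last stage they apply as far as it has gone. By (I), every slow pivot on this path is made at a settled vertex.

**Assertion 9.** The stages follow the schedule, and stage $\tau$ has two parts.

(a) First the clock makes a sweep. Its 30 slow pivots, called *checkpoints*, have key $\tau+1$. No gate is switched on, and all gates are off from the first settled vertex to the end of the sweep. All slow counts are at most $\tau+2$.

(b) Then the gate of the due latch, and no other, is switched on. The stage ends with a slow pivot in that latch followed at once by its rise. All slow counts are at most $\tau+3$.

Every vertex of the stage has an improving constraint.

*Proof.* Use induction on $\tau$. The stage begins either at $x^0$ or just after a scheduled rise. Hence (11) and Table 1 hold until the next rise, and each latch remains idle, armed or locked. A high idle latch has an improving cap, so the counters display their values from the first settled vertex on.

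At the start, the clock is at the end where $\pi p$ is least, its slow counts are $\tau+1$, and all slow counts are at most $\tau+2$. Until it reaches the other end, $\theta\le0$ and every $\rho_\ell<0$. The only gate that can be on belongs to the latch that has just risen, and it is switched off before a settled vertex is reached. By (II), no latch rises. At each settled vertex the clock offers an improving slow constraint of key $\tau+1$, so no slow constraint with a larger count is entered. This proves (a).

After the sweep, $\theta=1$ and $\gamma=0$. The due gate has an improving fast constraint, so it is switched on before any further slow pivot. It stays on for the rest of the stage, with $\lambda_\ell\ge1$. By (II), no other latch can rise, and the due latch has a tight slow constraint when its gate is switched on. Fast pivots keep that constraint tight.

By Assertion 8(d), at the next settled vertex the due latch is at some $v(Z)$ with $Z\ne\emptyset$. From there it can only enter the members of $Z$, once each, and then rise. Each settled vertex of this part thus offers an improving constraint not entered since the sweep ended, whose key is at most $\tau+2$. This gives the bound $\tau+3$.

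The last member of $Z$ is entered at a settled vertex, and its entry changes no signal. The rise is then the only improving fast pivot, so by (I) it comes next. ∎

We next bound the counts from below. For a latch at level $i$, put $D=3\cdot2^{i-1}$. Under the schedule it is armed for $D$ stages, locked for $D$ stages and idle for $2D$ stages, in rotation. Its first period may be shorter. If a locked period begins with stage $h$, then $1+(h+2)/3\ge2^{i-1}$, so

$$h\ge D-5. \tag{12}$$

Call a pump stage $\sigma$ of a timer *full* if all slow counts of the timer are at least $\sigma+1$ at the end of that stage.

**Assertion 10.** A completed pump stage is full if the latch has not yet been locked, or is armed, or is in the last six stages of an idle period. In stage $\tau$, every slow count is at least $(\tau+1)/50$.

*Proof.* Suppose the latch is not locked in the pump stage $\sigma$. It has $z=0$ at each checkpoint, by (II) or Assertion 8(b). The values of $\gamma$ at the checkpoints alternate, so there are 14 disjoint consecutive pairs with values $-1,+1$.

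At the first checkpoint of such a pair the control aims at $S\cup\{0\}$, so all slow constraints of the timer are tight. At the second it aims at $\emptyset$. Each slow constraint has then either been entered in between, or is improving. In the latter case its count is at least the checkpoint's key $\sigma+1$. Thus the stage raises a count $\nu$ to at least

$$\min(\nu+14,\ \sigma+1). \tag{13}$$

In particular, such a stage is full if $\sigma\le5$ or if stage $\sigma-6$ was full. It remains to pass a locked period, beginning say with stage $h$. The counts are then at least $h-5$. This is trivial for $h\le6$; otherwise the pump stage among $h-6,\dots,h-1$ was full by induction. The following idle period contains $D/3$ pump stages, the last being some $\sigma<h+3D$. By (13), the counts after that stage are at least
$$\min(h-5+14D/3,\ \sigma+1)=\sigma+1,$$
since $D\ge3$. This proves the first claim.

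Hence in stage $\tau$ a latch that is armed, or has never been locked, has slow counts at least $\tau-5$. For any other latch, let $h$ begin its latest locked period. By (12), $\tau<h+3D\le4h+15$, so its slow counts are at least $h-5>\tau/4-9$. The clock's slow counts are at least $\tau+1$. All slow counts are therefore at least $\max(1,\tau/4-9)\ge(\tau+1)/50$. ∎

The upper and lower bounds are now close enough to stop the timers of an armed latch from expiring.

**Assertion 11.** If a latch is armed at $x^m$ and its gate is off, then each of its running timers has a tight anchor.

*Proof.* Let $x^m$ lie in stage $\tau$. The timer's latest pump stage $\sigma$ satisfies $\tau-5\le\sigma\le\tau-3$, where we allow $\sigma<0$. An idle period either has at least six stages or begins at $x^0$. So from stage $\max(\sigma,0)$ on, the latch has been idle or armed, with its gate off. It had $z=0$ at every settled vertex of this time before $x^m$, by (II) and Assertion 8(b).

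Suppose $\sigma\ge0$. After the sweep of stage $\sigma$ the timer's slow counts are at most $\sigma+2$. For the rest of that stage its control is $-M^{-2}u$. At settled vertices it is on the floor with no improving constraint, so these counts do not change.

In stages $\sigma+1$ and $\sigma+2$ the control aims at $X_0$. At the first settled vertex the timer is at a floor vertex $X\supset X_0$. While its anchor is tight, its only improving edges in $T$ remove members of $X\setminus X_0$. The anchor is not improving at settled vertices, so it does stay tight. A member of $X\setminus X_0$ not yet entered is improving and has key at most $\sigma+2$. It must be entered before the first checkpoint of stage $\sigma+2$, whose key is $\sigma+3$.

The timer therefore begins to run with a tight anchor and the $(\xi,u)$ coordinates of $X_0$. The same is true if $\sigma<0$, since it is at $X_0$ at $x^0$ and these coordinates do not change during a reset.

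When it begins to run, its slow counts are at least $\sigma+1$, by Assertion 10 (or trivially, if $\sigma<0$). At $x^m$ they are at most $\tau+3\le\sigma+8$. Its $5d$ slow constraints other than the anchor have thus been entered at most $35d$ times in all while running. By Assertion 4, the anchor has not been entered. ∎

**Theorem 2.** For sufficiently large constants $K$ and $W$ and every $n\ge2$, every run on $Q^n$ from the starting vertex makes at least $2^n$ pivots.

*Proof.* We complete the induction by proving (I) and (II) at $x^m$. Let $\tau$ be its stage.

After $x^0$, signals change only at a pivot of the clock or a gate, a rise, or a fall. By Assertion 9 there have been $O(\tau+1)$ such pivots, since the falls outnumber the rises by at most one. Between two of them each latch has a fixed objective, so it makes fewer pivots than it has vertices. Every fast count is therefore at most $C(\tau+1)$, with $C$ independent of $n$ and $W$. Take $W>50C$. Then Assertion 10 gives (I).

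For (II), consider a latch that is armed at $x^m$ with its gate off. We claim that $z=0$. For $m=0$ this is Assertion 7. If the latch was armed at $x^{m-1}$, its gate was off there by Assertion 9, and (II) applies. Otherwise it has just been armed by the rise of another latch. By Assertion 9(b), it was idle at the settled vertex $x^{m-2}$ and has not moved since, so Assertion 8(b) applies. This proves the claim. Assertions 11 and 8(c) now give (II).

Thus Assertion 9 holds for all stages $\tau<2^n$. None of them contains an optimal vertex, so the run makes at least $2^n$ rises. ∎

## Examples with Zero-One Coefficients

It remains to reduce the coefficients with only $O(n)$ new variables. Every auxiliary variable will be positive on the whole feasible region. It is then basic in every feasible basis and is never entered, so it cannot disturb the counts.

*Proof of Theorem 1.* Translate $Q^n$ by an integer vector with entries $2^{O(n)}$ so that all coordinates are positive on it. Clear denominators and add the slacks, with $W$ copies for each fast constraint. Move terms across each equation so that both sides have nonnegative coefficients. Write the objective as a difference of two forms with nonnegative coefficients.

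Consider a nonzero form in the coordinates whose coefficients are nonnegative integers with at most $L$ binary digits. Let $\Sigma_j$ be the sum of those coordinates whose coefficient has digit 1 in place $j$. Starting from the highest nonzero place, where the first two terms are omitted, introduce
$$w_j=w_{j+1}+w'_{j+1}+\Sigma_j,\qquad w'_j=w_j .$$
These are at most $2L$ positive variables, and $w_0$ equals the form. Replace all the forms in this way. By Assertion 6(b), $O(n)$ forms cost $O(1)$ variables each, and $O(1)$ forms cost $O(n)$ each. The objective becomes a difference $w^+-w^-$ of two variables.

Represent all the constants as sums of distinct members of one common chain
$$e_0=1,\qquad e'_j=e_j,\qquad e_{j+1}=e_j+e'_j .$$
Every equation except $e_0=1$ now equates two sums of distinct variables. Continue the chain up to $e_L,e'_L$, with $L=O(n)$ so large that every such sum is at most $2^L$ on the feasible region. Replace $e_0=1$ by $e_L+e'_L=1$. This scales the region by $2^{-L-1}$, so every sum is now at most $1/2$.

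Replace each remaining equation $\Sigma=\Sigma'$ by
$$\Sigma+v=1,\qquad\Sigma'+v=1,$$
with its own new variable $v$, which is at least $1/2$ at every feasible point. Finally add the equation $w^-+\bar w=1$ and maximize $w^++\bar w$.

The resulting program has $O(n)$ rows and columns, coefficients 0 and 1, and right hand side $\mathbf 1$. Each auxiliary variable came with one independent equation and is positive throughout. The feasible region is affinely isomorphic to that of the program with repeated slacks, and the objective has changed only by a positive factor and a constant.

The feasible bases, the signs of the relative costs and the pivots of the two programs therefore correspond, and so do their runs. The region is bounded and every feasible basis is nondegenerate, because $Q^n$ is a simple polytope. Theorem 2 gives the bound. ∎

## References

[1] N. Alon and J.H. Spencer, *The probabilistic method*, third edition (Wiley, 2008).

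[2] N. Amenta and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", *Contemporary Mathematics* 223 (1999) 57–90.

[3] J.A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs", *SIAM Journal on Optimization* 17 (2006) 806–821.

[4] Y. Disser, O. Friedmann and A.V. Hopp, "An exponential lower bound for Zadeh's pivot rule", *Mathematical Programming* 199 (2023) 865–936.

[5] Y. Disser and A.V. Hopp, "On Friedmann's subexponential lower bound for Zadeh's pivot rule", *Proceedings of IPCO* (2019).

[6] F. Eisenbrand, N. Hähnle, A. Razborov and T. Rothvoß, "Diameter of polyhedra: limits of abstraction", *Mathematics of Operations Research* 35 (2010) 786–794.

[7] O. Friedmann, "A subexponential lower bound for Zadeh's pivoting rule for solving linear programs and games", *Proceedings of IPCO* (2011) 192–206.

[8] R. Jeroslow, "The simplex algorithm with the pivot rule of maximizing criterion improvement", *Discrete Mathematics* 4 (1973) 367–377.

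[9] V. Klee and G.J. Minty, "How good is the simplex algorithm?", *Inequalities III* (Academic Press, New York, 1972).

[10] F. Santos, "A counterexample to the Hirsch conjecture", *Annals of Mathematics* 176 (2012) 383–412; arXiv:1006.2814.

[11] A. Thomas, "Exponential lower bounds for history-based simplex pivot rules on abstract cubes", arXiv:1706.09380 (2017).

[12] N. Zadeh, "What is the worst case behavior of the simplex algorithm?", Technical Report 27, Department of Operations Research, Stanford University (1980).
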